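# A SHORT EXISTENCE PROOF FOR STATIONARY AREA-INTERACTION POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Baddeley and Van Lieshout that the standard area-interaction model, with balls of a fixed radius, has a stationary Gibbs state on $\mathbb{R}^d$. The proof covers every dimension and all parameter values, clustered or ordered. The interaction extends continuously to the compact space of all closed sets, so a limit of finite processes can be taken without any estimate. The Gibbs equations then force the limit to be a point process. No general existence theorem for Gibbs states is used.

*Key words and phrases:* Area-interaction process, distance function, Gibbs state, penetrable sphere model, random closed set, specification, stationary point process.

## 1. Introduction

The area-interaction process of Baddeley and Van Lieshout (1995) has, in a bounded window of $\mathbb{R}^d$, the density

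$$p(\boldsymbol{x})=\alpha\,\beta^{n(\boldsymbol{x})}\gamma^{-m(U_r(\boldsymbol{x}))} \tag{1.1}$$

relative to the unit rate Poisson process. Here $\beta,\gamma,r>0$, the pattern $\boldsymbol{x}$ has $n(\boldsymbol{x})$ points, and $m(U_r(\boldsymbol{x}))$ is the volume of the region within distance $r$ of them. For $\gamma>1$ this is the model of Widom and Rowlinson (1970). The main theorem of Baddeley and Van Lieshout (their Theorem 3.1) says that some stationary point process on $\mathbb{R}^d$ has the conditional distributions prescribed by (1.1). They prove it by checking the hypotheses of an abstract existence theorem of Preston ((1976), Theorem 4.3).

Other routes are now available. The simplest published one known to us is that of Dereudre ((2019), Sections 2.1–2.4) for stable interactions of finite range; see also Dereudre and Vasseur (2020). It builds stationary fields from independent copies of a finite process, bounds their specific entropy, and invokes the compactness theorem of Georgii and Zessin (1993). Jansen (2019) and Betsch (2023) work in general spaces and extract limits from bounds on correlation functions or Janossy densities. One can also combine local equicontinuity with Kolmogorov's extension theorem, as in Georgii ((1988), Chapter 4). All these methods need a uniform estimate on the finite processes, and a theorem that turns the estimate into a limiting point process. Monotonicity gives an alternative (Chayes *et al.* (1995)), but only in the clustered case.

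In this paper we remove both the estimate and that theorem. A point pattern is a closed set, and the closed subsets of $\mathbb{R}^d$ form a compact space. Hence *every* sequence of simple point processes has a subsequence converging to a random closed set. Covered volume is continuous on this space, so the Gibbs equations survive the limit. They say that the part of the limit inside a ball is a reweighted Poisson pattern, and therefore finite. Beyond elementary measure theory we use two textbook facts, stated in Section 2.

The ingredients are known. Averaging over shifts and taking a weak limit is the classical argument for lattice systems with compact spins (Georgii (1988), Chapters 4 and 5), and Dereudre also uses a random shift. The space of closed sets is that of Matheron (1975). Continuity of covered volume rests on an observation of Erdős (1945). The closest precedent we know is Den Hollander *et al.* ((2019), Lemma 2.1), who use this continuity in studying large deviations of the Widom-Rowlinson model on a fixed torus. Our contribution is to use it for the infinite-volume construction, with local finiteness deduced afterwards.

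Section 2 contains the definitions and three short lemmas. The theorem is proved in Section 3, and Section 4 comments on the scope of the argument.

## 2. Definition of the model

### 2.1 *Preliminaries*

Fix $d\ge1$ and $\beta,\gamma,r>0$. Write $m$ for Lebesgue measure and $\mathcal{C}$ for the bounded Borel subsets of $\mathbb{R}^d$. A *pattern* is a locally finite counting measure. The set $\Re$ of patterns carries the σ-algebra $\mathcal{N}$ generated by the counts in members of $\mathcal{C}$. Restriction is written $\boldsymbol{x}_B$ and superposition $\boldsymbol{x}\cup\boldsymbol{y}$. For $B\in\mathcal{C}$, let $\pi_B$ be the law of the Poisson process of rate $\beta$ in $B$.

For $S\subseteq\mathbb{R}^d$ let $\rho(u,S)$ be the distance from $u$ to $S$, with $\rho(u,\emptyset)=\infty$, and put

$$U_r(S)=S_{\oplus r}=\{u:\rho(u,S)\le r\}.$$

In these expressions a pattern stands for its support.

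The two textbook facts are the following.

(A) On a compact metric space, a Borel probability measure is determined by the integrals of continuous functions, and every sequence of such measures has a weakly convergent subsequence.

(B) A measurable subset of $\mathbb{R}^d$ has Lebesgue density $1$ at almost all of its points.

### 2.2 *Closed sets*

Let $\mathcal{F}$ be the family of all closed subsets of $\mathbb{R}^d$, including $\emptyset$. Topologise it as a subspace of the compact metrisable space $[0,\infty]^{\mathbb{Q}^d}$, through the injection $z\mapsto\rho(\cdot,z)$. Since

$$\rho(u,z)\le\rho(v,z)+\|u-v\|, \tag{2.1}$$

distance functions that converge at rational points converge everywhere. So $z_n\to z$ means that $\rho(u,z_n)\to\rho(u,z)$ for all $u$. This is Matheron's hit-or-miss topology. The facts in this subsection are classical, and we include their proofs for completeness.

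LEMMA 2.1. *The space $\mathcal{F}$ is compact.*

PROOF. Suppose $\rho(\cdot,z_n)\to\varphi$ pointwise. We must show that $\varphi$ is a distance function. By (2.1), the set $z=\{\varphi=0\}$ is closed and $\varphi\le\rho(\cdot,z)$. If $\varphi(u)<\infty$, the points of $z_n$ nearest to $u$ accumulate at some $a$ with $\varphi(a)=0$ and $\|u-a\|=\varphi(u)$. Hence $\varphi=\rho(\cdot,z)$. □

Each rigid motion acts continuously on $\mathcal{F}$. Union is continuous, because it takes the minimum of two distance functions.

A simple point process is the same thing as an almost surely locally finite random element of $\mathcal{F}$. Indeed, $\rho(u,\boldsymbol{x})\le s$ says that $\boldsymbol{x}$ has a point in a closed ball, so the support is a measurable function of the pattern. Conversely, the number of points in an open set is lower semicontinuous on $\mathcal{F}$. The locally finite sets therefore form a Borel subset of $\mathcal{F}$, on which all counts are measurable by a monotone class argument.

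### 2.3 *Conditional distributions*

For $B\in\mathcal{C}$, and $z$ a closed set or a pattern, define the weight

$$w_B(z)=\gamma^{-m(U_r(z)\cap B_{\oplus r})}.$$

It lies between the two positive constants $1$ and $\gamma^{-m(B_{\oplus r})}$.

LEMMA 2.2. *The weight $w_B$ is continuous on $\mathcal{F}$.*

PROOF. Fix $z\in\mathcal{F}$ and let $S=\{u:\rho(u,z)=r\}$. Take $u\in S$ and a point $a\in z$ nearest to $u$. The open ball of radius $r$ about $a$ misses $S$ and has $u$ on its boundary, so $S$ does not have density $1$ at $u$. By (B), $m(S)=0$.

If $z_n\to z$, then $\mathbf{1}\{\rho(u,z_n)\le r\}\to\mathbf{1}\{\rho(u,z)\le r\}$ for every $u\notin S$. Integrate over $B_{\oplus r}$ and use bounded convergence. □

Taking $z=\overline{B}$ in this proof shows that $B_{\oplus r}$ agrees up to a null set with the union of the closed $r$-balls centred in $B$. Either definition of dilation thus gives the same weight.

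For bounded measurable $g$ on $\Re$, put

$$E_Bg(\boldsymbol{x})=\int g(\boldsymbol{x}_{B^c}\cup\boldsymbol{y})\,d\pi_B(\boldsymbol{y}),\qquad \kappa_Bg=\frac{E_B(w_Bg)}{E_Bw_B}. \tag{2.2}$$

Then $f^B=w_B/E_Bw_B$ and $\kappa_B(\boldsymbol{x},F)=\kappa_B1_F(\boldsymbol{x})$ are the densities and kernels in equations (3.1) and (3.2) of Baddeley and Van Lieshout. In particular, $\kappa_B(\emptyset,\cdot)$ is the law of the process (1.1) in the window $B$.

LEMMA 2.3. *The kernels $\kappa_B$ form a specification without forbidden states. That is, for $B\in\mathcal{C}$ and bounded measurable $g,h$:*

(i) *$\kappa_B(\boldsymbol{x},\cdot)$ is a probability measure for every $\boldsymbol{x}\in\Re$, and depends measurably on $\boldsymbol{x}_{B^c}$ alone;*

(ii) *$\kappa_B(hg)=h\,\kappa_Bg$ if $h$ depends only on $\boldsymbol{x}_{B^c}$;*

(iii) *$\kappa_B\kappa_Ag=\kappa_Bg$ for every Borel set $A\subseteq B$.*

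PROOF. Parts (i) and (ii) follow from (2.2) and Fubini's theorem. For (iii), points in $A$ cover nothing outside $A_{\oplus r}$, so $w_B/w_A$ depends only on $\boldsymbol{x}_{A^c}$. Therefore $\kappa_Ag=E_A(w_Bg)/E_Aw_B$, and

$$E_A(w_B\,\kappa_Ag)=(\kappa_Ag)\,E_Aw_B=E_A(w_Bg).$$

A Poisson process has independent restrictions to $A$ and $B\setminus A$, so $E_BE_A=E_B$. Apply $E_B$ to the display and divide by $E_Bw_B$. □

## 3. Existence of the stationary process

THEOREM 3.1. (Baddeley and Van Lieshout) *For every $d\ge1$ and $\beta,\gamma,r>0$, the kernels* (2.2) *form a specification without forbidden states, and some stationary point process $X$ on $\mathbb{R}^d$ satisfies*

$$\mathbb{P}\{X\in F\mid X_{B^c}\}=\kappa_B(X,F)\quad\text{a.s.} \tag{3.1}$$

*for all $B\in\mathcal{C}$ and $F\in\mathcal{N}$. The potential of the specification, given on finite patterns by $V(\boldsymbol{x})=-(\log\gamma)\,m(U_r(\boldsymbol{x}))$, is stable.*

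PROOF. The first assertion is Lemma 2.3.

*Construction.* Let $D_n$ be the open ball of radius $n$ about the origin. Let $X_n$ be the process (1.1) in the window $D_{2n}$, translated by an independent uniform vector $T_n\in D_n$. By Lemma 2.1 and (A), a subsequence of $(X_n)$ converges in law to a random closed set $X$.

*Stationarity.* For $s\in\mathbb{R}^d$ and continuous $g$ on $\mathcal{F}$, comparing the laws of $T_n+s$ and $T_n$ gives

$$|\mathbb{E}g(X_n+s)-\mathbb{E}g(X_n)|\le\|g\|_\infty\frac{m((D_n+s)\,\triangle\,D_n)}{m(D_n)}\longrightarrow0.$$

Hence $X+s$ has the same law as $X$.

*Passage to the limit.* Fix $k\ge1$, write $D=D_k$, and let $n\ge k$. Given $T_n=t$, the law of $X_n$ is $\kappa_{D_{2n}+t}(\emptyset,\cdot)$, and the window $D_{2n}+t$ contains $D$. So Lemma 2.3(iii) gives

$$\mathbb{E}g(X_n)=\mathbb{E}\,\kappa_Dg(X_n\setminus D). \tag{3.2}$$

The closed sets missing $D$ form the compact space $\mathcal{F}^D=\{z\in\mathcal{F}:\rho(0,z)\ge k\}$. Formula (2.2) makes sense for all of them:

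$$\kappa_Dg(z)=\frac{\int g(z\cup\boldsymbol{y})\,w_D(z\cup\boldsymbol{y})\,d\pi_D(\boldsymbol{y})}{\int w_D(z\cup\boldsymbol{y})\,d\pi_D(\boldsymbol{y})},\qquad z\in\mathcal{F}^D.$$

If $g$ is continuous on $\mathcal{F}$, this is continuous in $z$, by Lemma 2.2 and bounded convergence. Along a further subsequence, $X_n\setminus D$ converges in law to some random element $Z$ of $\mathcal{F}^D$. Then (3.2) yields

$$\mathbb{E}g(X)=\mathbb{E}\,\kappa_Dg(Z). \tag{3.3}$$

Each side integrates $g$ against a probability measure on $\mathcal{F}$. By (A), therefore, (3.3) holds for all bounded measurable $g$.

*Local finiteness.* By (3.3), $X$ is distributed as a set obtained from $Z$, which misses $D$, by adding finitely many points. So $X\cap D_k$ is almost surely finite. This holds for every $k$, and hence $X$ is a simple point process. So is $Z$, being contained in a copy of $X$. We may now read (3.3) as an identity for bounded measurable $g$ on $\Re$.

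*Gibbs property.* Given $B\in\mathcal{C}$, choose $k$ so that $B\subseteq D$. By (3.3) and Lemma 2.3(iii),

$$\mathbb{E}\,\kappa_Bg(X)=\mathbb{E}\,\kappa_D\kappa_Bg(Z)=\mathbb{E}\,\kappa_Dg(Z)=\mathbb{E}g(X).$$

Take $g=h1_F$, where $h$ is a bounded measurable function of $\boldsymbol{x}_{B^c}$. By Lemma 2.3(ii), $\mathbb{E}[h(X)\kappa_B(X,F)]=\mathbb{E}[h(X)1_F(X)]$, which is (3.1).

*The potential.* If $L\in\mathcal{C}$ contains $B_{\oplus2r}$, then

$$w_B(\boldsymbol{x})=w_B(\boldsymbol{x}_L)=e^{V(\boldsymbol{x}_L)}\,\gamma^{m(U_r(\boldsymbol{x}_L)\setminus B_{\oplus r})}.$$

The last factor does not depend on $\boldsymbol{x}_B$, so it cancels in (2.2). Thus $V$ is a potential for the specification. It is the only one vanishing at $\emptyset$, since any such potential equals $\log(f^B(\boldsymbol{y})/f^B(\emptyset))$ on patterns $\boldsymbol{y}$ in $B$. Finally,

$$|V(\boldsymbol{x})|\le|\log\gamma|\,m(D_1)\,r^d\,n(\boldsymbol{x}),$$

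so $V$ is stable. □

## 4. Final remarks

The process constructed above is also isotropic, because every $X_n$ is. As in the original theorem, uniqueness of the Gibbs state is not asserted.

Baddeley and Van Lieshout ((1995), Section 7) propose more general interactions, which correspond to the weights

$$w_B(z)=\exp\Big(-\int_{B_{\oplus r}}f(\rho(u,z))\,du\Big)$$

when $f$ vanishes on $(r,\infty]$. Suppose in addition that $f$ is bounded, is continuous at $0$, and has at most countably many discontinuities. Lemma 2.2 still holds, since each discontinuity contributes one null level set. Lemma 2.3 still holds, since for $u\notin A_{\oplus r}$ the value $f(\rho(u,\boldsymbol{x}))$ does not depend on $\boldsymbol{x}_A$. The same construction therefore gives a stationary Gibbs state for these models.

The argument uses the fact that the interaction sees a pattern only through its distance function, which changes little when two nearby points merge. The Strauss weight jumps under such a merger and has no continuous extension to $\mathcal{F}$. For models of that kind the present proof does not replace the general methods cited in Section 1.
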